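# On the lowest complexity parameter of explicit gap-free duals for semidefinite optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study duals of semidefinite programs of order $n$ that are written over a fixed homogeneous cone, have coefficients polynomial in the constraint data, and contain the objective vector only linearly in the right-hand side. For programs with at least $n(n+1)/2$ variables, every such gap-free dual has complexity parameter at least $2n-2$, whatever its dimension. This holds even if the dual has to work only for singularity degree at most one. For that class the parameter $2n+1$ of Pólik and Terlaky is therefore optimal up to an additive 3, while duals over semidefinite cones need at least $\sqrt5\,n-6$. We also construct a dual with parameter $3n+22$ that is gap-free for all feasible real data, with no polynomial bound on its dimension. It reveals the maximum rank of a feasible slack, and we show that this requires parameter at least $3n-4$.

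*Key words:* gap-free duals, semidefinite optimization, complexity parameter, lower bounds, Siegel cone, real closed fields

## 1. Introduction

Ramana [13] showed that every feasible semidefinite optimization problem (SDP) has a gap-free dual that can be written down from the data. With $k$ regularization steps and matrices of order $n$, its complexity parameter is $2nk+n$. Pólik and Terlaky [12] lowered this to $(n+1)k+n$ by using Siegel cones. They asked for an explicitly formed gap-free dual with the lowest possible parameter.

Other derivations and other exact duals appear in [7, 8, 9, 11, 14]. As far as we know, the published explicit duals for SDP all have at least quadratic parameter in the worst case. The only lower bound we know is $n$. It comes from chains of faces (see [5]), and it does not distinguish a gap-free dual from the Lagrange dual.

We prove lower bounds for all explicit duals in the sense of Definition 2.1. They make no assumption on how the dual is derived, on its dimension, or on the degrees of its coefficients. For $n\ge3$ and $m\ge n(n+1)/2$ primal variables, the lowest parameter lies in the following ranges.

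| Data | Dual | Lower bound | Upper bound |
|---|---|---|---|
| singularity degree $\le1$ | homogeneous cone | $2n-2$ | $2n+1$ [12] |
| singularity degree $\le1$ | semidefinite cones | $\sqrt5\,n-6$ | $3n$ [13] |
| all feasible data | homogeneous cone | $2n-2$ | $3n+22$ |
| all feasible data | homogeneous cone, rank-revealing | $3n-4$ | $3n+22$ |

The lower bounds are Theorem 4.2 and the new upper bound is Theorem 5.4. Thus closing the duality gap costs asymptotically at least a factor of two. For $k=1$ and $n\ge30$, no explicit semidefinite dual can match the Siegel cone formulation. The bound $3n+22$ concerns the parameter only, and we do not claim that this dual has polynomial size.

The lower bounds come from counting signs. We adapt the use of fans of orderings, by which Bröcker bounded the number of inequalities needed to describe a semialgebraic set (see [1]). The main obstacle is that a minimal face need not be defined over the field of the data, as in the examples of Scheiderer [15]. We overcome it by a descent argument.

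### 1.1. Notations

We write $\mathbb S^n$ for the symmetric matrices of order $n$ and $\mathbb S^n_+$ for the positive semidefinite ones. The trace inner product is $X\bullet Y$, its norm is $\|\cdot\|$, and $E_{ij}$ are the matrix units. The dual of a cone $\mathcal K$ is $\mathcal K^*$. The complexity parameter $\vartheta(\mathcal K)$ of a closed, convex, pointed, solid cone is the least parameter of a self-concordant barrier for it [10].

## 2. Explicit duals for SDP

The primal problem is

$$\sup\Big\{b^Ty:\ \sum_{i=1}^m y_iA_i+S=C,\ S\in\mathbb S^n_+\Big\}.\tag{SDP$_{\rm P}$}$$

We call $a=(C,A_1,\dots,A_m)$ the *data*, and we always assume that the problem is feasible. A dual is *gap-free on $a$* if, for every $b$, its optimal value equals the primal one and is attained when finite. An infeasible dual has value $+\infty$.

### 2.1. The regularized dual

Let $L=\operatorname{span}(C,A_1,\dots,A_m)$, and let $S^*$ have maximum rank in $L\cap\mathbb S^n_+$. Its range $\mathcal U$ contains the range of every feasible slack $S$. If $S^*=\lambda C-\sum y_iA_i$, then for small $\delta>0$ the matrix $(S+\delta S^*)/(1+\delta\lambda)$ is a feasible slack with range $\mathcal U$. So the primal is strictly feasible relative to the face determined by $\mathcal U$, and

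$$\inf\{C\bullet X:\ A_i\bullet X=b_i\ (1\le i\le m),\ X\in\mathbb S^n,\ S^*XS^*\in\mathbb S^n_+\}\tag{SDP$_{\rm reg}$}$$

is gap-free [3, 14]. Writing it down requires knowing $S^*$.

The data have *singularity degree at most one* if some $Y\in L^\perp\cap\mathbb S^n_+$, possibly zero, has kernel $\mathcal U$. On such data the duals of [12, 13] are gap-free with $k=1$.

### 2.2. Explicitly formed duals

**Definition 2.1.** *Fix $n$ and $m$. An* explicit dual *over a cone $\mathcal K$ is a problem*

$$\inf\{c(a)^Tx+d(a)^Tz:\ G(a)x+H(a)z=g(a)+E(a)b,\ x\in\mathcal K,\ z\text{ free}\},\tag{SDP$_{\rm E}$}$$

*where $\mathcal K$ is independent of $a$ and $b$, and the entries of $c,d,G,H,g,E$ are real polynomials in $a$. Its complexity parameter is $\vartheta(\mathcal K)$. It is* rank-revealing on $a$ *if $z_1=\dim\mathcal U$ in every feasible solution.*

The Lagrange dual, Ramana's dual and its Siegel cone form are explicit duals with affine coefficients.

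## 3. Counting signs in Siegel cones

### 3.1. A field with independent signs

Fix $s\ge1$ and order $\mathbb Q^s$ lexicographically. By a *lattice* we mean a group $\Gamma\subset\mathbb Q^s$ that contains $\mathbb Z^s$ with finite index. Let $\mathbb F_\Gamma$ be the field of series $\sum_{\gamma\in\Gamma}c_\gamma\varepsilon^\gamma$ with real coefficients and well-ordered support. A series is positive if the coefficient of its least exponent is positive.

The union $\mathbf R$ of these fields is henselian, with residue field $\mathbb R$ and divisible value group. It is therefore real closed [4]. By the Tarski–Seidenberg principle [2], first-order statements transfer from $\mathbb R$ to $\mathbf R$. This includes the separation theorems for semialgebraic convex sets. The monomials $\varepsilon_i=\varepsilon^{e_i}$ are positive and algebraically independent over $\mathbb R$.

A *character* is a homomorphism $\chi:\Gamma\to\{\pm1\}$. It defines the automorphism

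$$\sum c_\gamma\varepsilon^\gamma\mapsto\sum\chi(\gamma)c_\gamma\varepsilon^\gamma$$

of $\mathbb F_\Gamma$, which we also call $\chi$. We apply it coefficientwise to vectors, maps and subspaces defined over $\mathbb F_\Gamma$. It fixes exactly the series supported on $\ker\chi$.

A positive series with least exponent $\gamma$ stays positive exactly when $\chi(\gamma)=1$. The characters form an $s$-dimensional space over the two-element field, so:

$$\text{any }s-1\text{ or fewer positive elements of }\mathbb F_\Gamma\text{ stay positive under some }\chi\ne1.\tag{1}$$

### 3.2. Towers of Siegel cones

**Definition 3.1.** *The* tower *of height $0$ is the cone $\{0\}$ in the zero space. Let $\mathcal K'$ be a tower of height $N-1$. Let $B$ be a symmetric bilinear map on a finite-dimensional, possibly zero, space, with $B(u,u)\in\mathcal K'\setminus\{0\}$ for $u\neq0$. Then*

$$\mathrm{SC}(\mathcal K',B)=\{(x,u,t):t>0,\ x-B(u,u)/t\in\mathcal K'\}\cup\{(x,0,0):x\in\mathcal K'\}$$

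*is a tower of height $N$.*

Towers are closed, convex, pointed and solid. We use the following results of Vinberg [17] and Güler and Tunçel [6]; see also [12, Theorem 3.4].

- A homogeneous cone $\mathcal K$ is linearly isomorphic to a tower of height $\vartheta(\mathcal K)$.
- Duals and products of homogeneous cones are homogeneous. The parameter is unchanged by duality and is additive over products.
- The Siegel cone
$$\mathcal C_{n,p}=\Big\{(X,U,t)\in\mathbb S^n\times\mathbb R^{p\times n}\times\mathbb R:\ \begin{pmatrix}X&U^T\\U&tI\end{pmatrix}\succeq0\Big\}$$
is homogeneous with parameter $n+1$ for every $p\ge1$.

In the rest of this section towers are taken over $\mathbf R$. A tower is *defined over* a subfield if its bilinear maps are, and it is *real* if that subfield is $\mathbb R$. Applying $\chi$ to the bilinear maps of $\mathcal K$ gives a list $\chi\mathcal K$, which may or may not define a tower.

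The next lemma says that a supporting hyperplane that lowers the height by $q$ depends on only $q$ signs.

**Lemma 3.2.** *Let $\mathcal K$ be a tower of height $N$ and let $y\in\mathcal K^*$, both defined over $\mathbb F_\Gamma$. There are positive* pivots *$\tau_1,\dots,\tau_q\in\mathbb F_\Gamma$, a tower $\tilde{\mathcal K}$ of height $N-q$ and an injective linear map $J$, both defined over $\mathbb F_\Gamma$, with the following properties.*

1. *$J\tilde{\mathcal K}=\mathcal K\cap y^\perp$. If $y\ne0$, then $q\ge1$. Scaling $y$ by a positive element scales the pivots by that element.*
2. *Suppose that $\chi\mathcal K$ is a tower and that all $\chi\tau_i$ are positive. Then $\chi\tilde{\mathcal K}$ is a tower, $\chi y\in(\chi\mathcal K)^*$, and $(\chi J)(\chi\tilde{\mathcal K})=\chi\mathcal K\cap(\chi y)^\perp$.*

*Proof.* We use induction on $N$, the case $N=0$ being trivial. Let $\mathcal K=\mathrm{SC}(\mathcal K',B)$ and $y(x,u,t)=y'(x)+w^Tu+ct$. Then $y'\in\mathcal K'^*$, so the form $\beta=y'\circ B$ is positive semidefinite.

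Since $(B(u,u),u,1)\in\mathcal K$, we have $\beta(u,u)+w^Tu+c\ge0$ for all $u$. Hence $w$ vanishes on $\ker\beta$. Solving a linear system gives a vector $v$ over $\mathbb F_\Gamma$ with $w^Tu=-2\beta(u,v)$ for all $u$. Taking $u=v$ shows that $\tau=c-\beta(v,v)\ge0$.

The map

$$(x,u,t)\mapsto\big(x-2B(u,v)+tB(v,v),\ u-tv,\ t\big)$$

preserves $t$ and $x-B(u,u)/t$, so it is an automorphism of $\mathcal K$. Its image under $\chi$ is likewise an automorphism of $\chi\mathcal K$. After this change of coordinates,

$$y(x,u,t)=y'(x)+\tau t.$$

Take $\tilde{\mathcal K}'$, $J'$ and the pivots of $y'$ from the induction hypothesis.

If $\tau>0$, then $t=0$ on $\mathcal K\cap y^\perp$. Add $\tau$ to the pivots, and put $\tilde{\mathcal K}=\tilde{\mathcal K}'$ and $Jx=(J'x,0,0)$.

If $\tau=0$, add no pivot. At a point of $\mathcal K$ with $t>0$, both terms in

$$y'(x)=y'\big(x-B(u,u)/t\big)+\beta(u,u)/t$$

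are nonnegative. So $y$ vanishes there exactly when $x-B(u,u)/t\in J'\tilde{\mathcal K}'$ and $u\in V=\ker\beta$. For $u\in V$ we have $B(u,u)\in J'\tilde{\mathcal K}'$. By polarization, $B=J'\tilde B$ on $V$ for a bilinear map $\tilde B$ defined over $\mathbb F_\Gamma$. Put $\tilde{\mathcal K}=\mathrm{SC}(\tilde{\mathcal K}',\tilde B)$ and $J(x,u,t)=(J'x,u,t)$.

If there are no pivots, then $y'=0$ and $\tau=0$. Scaling $y$ leaves $v$ unchanged and scales $\tau$. This proves part 1.

For part 2, the induction hypothesis gives the assertions for $\chi y'$. In particular $\chi\beta$ is positive semidefinite, and its kernel is $\chi V$. Moreover, $\chi\tau$ is positive if $\tau$ is positive and zero if $\tau$ is zero. The same case of the construction therefore applies to $\chi y$, and it produces $\chi\tilde{\mathcal K}$ and $\chi J$. ∎

Call a sequence $x^1,\dots,x^g\in\mathcal K$ *increasing* if

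$$x^1+\dots+x^{j-1}-\delta x^j\notin\mathcal K\qquad\text{for all }j\text{ and all }\delta>0.$$

For $x\in\mathcal K$, let $\operatorname{rk}x$ be the greatest length of an increasing sequence with sum $x$. In a product of semidefinite cones, $\operatorname{rk}x$ is at least the total matrix rank, by the spectral decomposition.

**Lemma 3.3.** *Let $\mathcal K$ be a tower of height $N$.*

1. *Every increasing sequence has length at most $N$.*
2. *Let $\mathcal K$ be real and let $x\in\mathcal K$ have coordinates in $\mathbb F_\Gamma$. There is a list of at most $\operatorname{rk}x$ positive elements of $\mathbb F_\Gamma$ such that $\chi x\in\mathcal K$ whenever $\chi$ keeps them positive.*

*Proof.* 1. If $g\ge1$, then $x^1+\dots+x^{g-1}$ is not an interior point, so some nonzero $y\in\mathcal K^*$ vanishes on it. The first $g-1$ terms form an increasing sequence in $\mathcal K\cap y^\perp$. By Lemma 3.2 this face is isomorphic to a lower tower, and induction applies.

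2. Write $x=(x',u,t)$ and use induction on $N$. If $t=0$, take the list of $x'$. Otherwise take $t$ together with the list of $x''=x'-B(u,u)/t$. Since $x=(x'',0,0)+(B(u,u)/t,u,t)$, we have $\operatorname{rk}x\ge\operatorname{rk}x''+1$. ∎

### 3.3. The cost of a sign-sensitive constraint

**Proposition 3.4.** *Let $\mathcal K\subset\mathbf R^d$ be a real tower of height $N$. Let $M\subset\mathbf R^d\times\mathbf R^e$ be a subspace defined over $\mathbb F_{\mathbb Z^s}$, and let $\omega$ be a linear form on the second factor with real coefficients. Suppose that*

- *$\omega$ vanishes on $M\cap(\mathcal K\times\mathbf R^e)$, and*
- *for each character $\chi\ne1$ of $\mathbb Z^s$, $\omega$ does not vanish identically on $\chi M\cap(\mathcal K\times\mathbf R^e)$.*

*Then $\operatorname{rk}x\le N-s-1$ for every $(x,z)\in M$ with $x\in\mathcal K$.*

*Proof.* We perform facial reduction, enlarging the lattice as little as possible at each step. Start with $\mathcal K_0=\mathcal K$, $M_0=M$ and $\Gamma_0=\mathbb Z^s$.

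At step $j$, consider the nonzero $y\in\mathcal K_{j-1}^*$ with $y(x)=0$ for all $(x,z)\in M_{j-1}$. If there is none, stop. Otherwise choose such a $y_j$ and a lattice $\Gamma_j\supset\Gamma_{j-1}$ so that $y_j$ is defined over $\mathbb F_{\Gamma_j}$ and the index $[\Gamma_j:\Gamma_{j-1}]$ is as small as possible.

Lemma 3.2 gives $q_j\ge1$ pivots, a tower $\mathcal K_j$ and a map $J_j$. Scale $y_j$ so that one pivot equals $1$, and put

$$M_j=\{(x,z):(J_jx,z)\in M_{j-1}\}.$$

The process stops after some number $h\le N$ of steps. By separation, $M_h$ then contains a point whose first component is interior to $\mathcal K_h$. Hence $M_h$ is spanned by its points in $\mathcal K_h\times\mathbf R^e$, and

$$\omega=0\quad\text{on all of }M_h.\tag{2}$$

Let $(x,z)\in M$ with $x\in\mathcal K$. Then $x$ lies in the face $J_1\cdots J_h\mathcal K_h$, and so do its summands in $\mathcal K$. Lemma 3.3 gives $\operatorname{rk}x\le N-\sum q_j$. It remains to show that $\sum q_j\ge s+1$.

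Suppose that $\sum q_j\le s$. Then at most $s-1$ pivots differ from $1$. By (1), some character $\chi\ne1$ of $\Gamma_h$ keeps all pivots positive.

We have $\chi\mathcal K_0=\mathcal K_0$, so part 2 of Lemma 3.2 applies at steps $1,\dots,h$ in turn. Also, $\chi y_j$ vanishes on $\chi M_{j-1}$. Thus every point of $\chi M\cap(\mathcal K\times\mathbf R^e)$ is the image of a point of $\chi M_h$ with the same second component. By (2), $\omega$ vanishes at all these points. The second hypothesis now forces $\chi$ to be trivial on $\Gamma_0$.

Let $j\ge1$ be the first index for which $\chi$ is nontrivial on $\Gamma_j$. Then $\chi$ fixes $\mathcal K_{j-1}$ and $M_{j-1}$. Consequently $y_j+\chi y_j$ lies in $\mathcal K_{j-1}^*$ and vanishes on $M_{j-1}$. It is nonzero, since it is positive on the interior of $\mathcal K_{j-1}$. Its coefficients are supported on $\Gamma_j\cap\ker\chi$, which contains $\Gamma_{j-1}$ and is a proper subgroup of $\Gamma_j$. This contradicts the choice of $\Gamma_j$. ∎

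## 4. The complexity of explicit duals

### 4.1. A family of test problems

Let $m\ge n(n+1)/2$ and $3\le r\le n$, with $r\ne n-1$. Put $s=r-2$ and $f_1=1$. For $f=(f_2,\dots,f_{r-1})$ with nonzero entries, define $L(f)\subset\mathbb S^n$ by

$$S_{ii}=f_iS_{11}\quad(1<i<r),\qquad S_{ii}=f_0S_{nn}\quad(r<i<n).\tag{3}$$

Here $f_0$ is a fixed negative real number. It plays no role when $r=n$.

The off-diagonal entries together with $S_{11}$, $S_{rr}$ and $S_{nn}$ are coordinates on $L(f)$. Take $C=0$, and choose the $A_i$ so that $y$ is the coordinate vector of the slack. Any surplus $A_i$ and $b_i$ are set to zero and ignored. The data are then affine in $(f_0,f)$.

These data have singularity degree at most one. Indeed, a diagonal $Y$ will do: its first $r-1$ entries are positive if some $f_i$ with $1<i<r$ is negative and zero otherwise, its entry $r$ is zero, and its remaining entries are positive.

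Identify $b$ with the linear form $\ell(S)=-b^Ty$ on $L(f)$, and let $F(f)=L(f)\cap\mathbb S^n_+$. The primal value is $0$ if $\ell\in F(f)^*$ and $+\infty$ otherwise.

Suppose that (SDP$_{\rm E}$) is gap-free on these data and that $\mathcal K$ is a real tower of height $N$. Then $\hat{\mathcal K}=\mathcal K\times\mathbb R_+$ is a tower of height $N+1$. Define

$$M(f)=\{((x,\lambda),\ell):\ Gx+Hz=\lambda g+Eb\text{ for some }z\},$$

and let $\mathcal S(f)$ be the set of its points with $(x,\lambda)\in\hat{\mathcal K}$. We claim that

$$\text{the projection of }\mathcal S(f)\text{ to the }\ell\text{-space is }F(f)^*.\tag{4}$$

The points with $\lambda>0$ project onto $F(f)^*$, because the dual is feasible exactly when the primal is bounded. To a point with $\lambda=0$ we can add one with $\lambda=1$ and $\ell=0$, so such points contribute nothing new.

By transfer, (4) also holds over $\mathbf R$. We use it at $f=\varepsilon=(\varepsilon_1,\dots,\varepsilon_s)$ and at the points $\chi\varepsilon$. Since the coefficients of the dual are real polynomials, $\chi M(\varepsilon)=M(\chi\varepsilon)$.

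**Lemma 4.1.** *If $(x^0,0)\in\mathcal S(\varepsilon)$, then $N\ge\operatorname{rk}x^0+2r-3$.*

*Proof.* Let $f=\varepsilon$ and $v_i=\sqrt{f_i}$ for $1\le i<r$. Define forms in $F(\varepsilon)^*$ by

$$\ell^j(S)=\Big(\frac{e_j}{v_j}-\frac{e_{j+1}}{v_{j+1}}\Big)^TS\Big(\frac{e_j}{v_j}-\frac{e_{j+1}}{v_{j+1}}\Big)\quad(1\le j\le r-2),\qquad\ell^{r-1}(S)=S_{11}.$$

For $1\le j<r$, let

$$w^j=(v_1,\dots,v_j,-v_{j+1},\dots,-v_{r-1},0,\dots,0)^T,\qquad S^j=w^j(w^j)^T\in F(\varepsilon).$$

Then $\ell^i(S^j)=0$ for $i<j$, and $\ell^j(S^j)>0$.

By (4) we can choose $(x^j,\ell^j)\in\mathcal S(\varepsilon)$. For $\delta>0$, the form $\ell^1+\dots+\ell^{j-1}-\delta\ell^j$ is negative at $S^j$. So, again by (4), $x^0+\dots+x^{j-1}-\delta x^j\notin\hat{\mathcal K}$. It follows that

$$\operatorname{rk}(x^0+\dots+x^{r-1})\ge\operatorname{rk}x^0+r-1.\tag{5}$$

We apply Proposition 3.4 to $\hat{\mathcal K}$, with

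$$M=\{(x,\ell)\in M(\varepsilon):\ell(E_{rr})=0\},\qquad\omega(\ell)=\ell(E_{1r}+E_{r1}).$$

Both $\ell(E_{rr})$ and $\omega(\ell)$ are coordinates of $-b$. The subspace $M$ contains $(x^0,0)$ and all the $(x^j,\ell^j)$.

For every $t\in\mathbf R$, the matrix

$$\operatorname{diag}(f_1,\dots,f_{r-1},0,\dots,0)+t(E_{1r}+E_{r1})+t^2E_{rr}$$

lies in $F(\varepsilon)$. Hence $\ell\in F(\varepsilon)^*$ and $\ell(E_{rr})=0$ imply $\omega(\ell)=0$. This is the first hypothesis.

If $\chi\ne1$, then $\chi\varepsilon$ has a negative entry, and (3) shows that $F(\chi\varepsilon)$ is the ray of $E_{rr}$. The form $\ell(S)=S_{1r}$ then lies in $F(\chi\varepsilon)^*$, with $\ell(E_{rr})=0$ and $\omega(\ell)=1$. By (4), this gives the second hypothesis.

The proposition and (5) now yield $\operatorname{rk}x^0+r-1\le(N+1)-(r-2)-1$. ∎

### 4.2. The lower bounds

**Theorem 4.2.** *Let $n\ge3$ and $m\ge n(n+1)/2$. Consider an explicit dual over a homogeneous cone $\mathcal K$ that is gap-free on all feasible data of singularity degree at most one.*

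1. *We have $\vartheta(\mathcal K)\ge2n-2$.*
2. *If $\mathcal K$ is a product of real positive semidefinite cones, then $\vartheta(\mathcal K)\ge\sqrt5\,n-6$.*
3. *If the dual is rank-revealing on these data, then $\vartheta(\mathcal K)\ge3n-4$.*

*Proof.* We may regard $\mathcal K$ as a tower of height $N=\vartheta(\mathcal K)$.

*Part 1.* Take $r=n$. The dual is feasible for $b=0$, so there is $(x^0,0)\in\mathcal S(\varepsilon)$ with $\lambda=1$. Then $\operatorname{rk}x^0\ge1$, and Lemma 4.1 applies.

*Part 2.* For $n\le16$ this follows from part 1, so let $n\ge17$. Put $\nu=n-\frac12$, and choose $r$ so that $\rho=r-\frac12$ satisfies

$$2\nu/\sqrt5-1<\rho\le2\nu/\sqrt5.$$

Then $3\le r\le n-2$.

We first choose $f_0$. If $f_0$ and all $f_i$ in (3) are positive reals, the primal is strictly feasible. In that case (4) still holds and $F(f)^*$ is pointed. Hence $(0,\ell)\in M(f)$ implies $\ell=0$, which means that

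$$\operatorname{rank}[H\ E]=\operatorname{rank}H+\dim L(f).$$

This identity holds on an open set of parameters $(f_0,f)$, so it holds for the generic ranks. For all but finitely many real $f_0$, both matrices have their generic ranks at $f=\varepsilon$. Fix a negative $f_0$ of this kind. Then

$$(0,\ell)\in M(\varepsilon)\ \Longrightarrow\ \ell=0.\tag{6}$$

View the points of $\hat{\mathcal K}$ as block diagonal matrices. Choose $(x^0,0)\in\mathcal S(\varepsilon)$ with the largest matrix rank $\gamma$.

Consider the forms $\ell$ that involve only $S_{nn}$ and the entries $S_{ij}$ with $i<j$ and $j>r$. They vanish on $F(\varepsilon)$, and they form a space of dimension $1+(\nu^2-\rho^2)/2$. For each such $\ell$ there are $(x,\ell)$ and $(x',-\ell)$ in $\mathcal S(\varepsilon)$. Since $(x^0+x+x',0)\in\mathcal S(\varepsilon)$, the range of $x$ lies in that of $x^0$.

By (6), linearly independent forms give linearly independent matrices $x$. Therefore $\gamma(\gamma+1)>\nu^2-\rho^2\ge\nu^2/5$, and so $\gamma>\nu/\sqrt5-\frac12$. Lemma 4.1 gives

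$$N\ge\gamma+2\rho-2>\sqrt5\,\nu-\tfrac92>\sqrt5\,n-6.$$

*Part 3.* Take $r=n$. Among the dual feasible solutions for $f=\varepsilon$ and $b=0$, choose $(x,z)$ defined over $\mathbb F_\Gamma$ with $[\Gamma:\mathbb Z^s]$ as small as possible. By transfer, $z_1=n$.

Suppose that $\operatorname{rk}x<s$. By Lemma 3.3 and (1), $\chi x\in\mathcal K$ for some character $\chi\ne1$ of $\Gamma$. Then $(\chi x,\chi z)$ is feasible for $f=\chi\varepsilon$, and its first free variable is still $n$.

If $\chi\varepsilon\ne\varepsilon$, the maximum slack rank is $1$, which is impossible. So $\chi$ is trivial on $\mathbb Z^s$. The average of the two solutions is then feasible for $f=\varepsilon$ and is defined over $\mathbb F_{\ker\chi}$. This contradicts the choice of $\Gamma$.

Hence $\operatorname{rk}x\ge n-2$. The point $x^0=(x,1)$ has $\operatorname{rk}x^0\ge n-1$, and Lemma 4.1 gives $N\ge3n-4$. ∎

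The proof does not use dual attainment. It also bounds the height of any real tower, whether or not its bilinear maps are homogeneous.

### 4.3. Problems with fewer variables

Let $r=n$ and $1\le c\le n-1$. Split $\{1,\dots,n-1\}$ into $c$ intervals whose lengths differ by at most one. Require all off-diagonal entries to vanish, except those within an interval and the pair $S_{1n}=S_{n1}$. This leaves at most $3+(n-1)^2/(2c)$ variables.

In Lemma 4.1, replace each $S^j$ by its block diagonal part, and omit the $c-1$ forms $\ell^j$ for which $j$ and $j+1$ lie in different intervals. Nothing else changes.

So for $m\ge3+(n-1)^2/(2c)$, parts 1 and 3 of Theorem 4.2 hold with the bounds lowered by $c-1$. In particular, the bounds are $(2-o(1))n$ and $(3-o(1))n$ as soon as $m/n\to\infty$.

## 5. A dual with linear complexity parameter

We now make (SDP$_{\rm reg}$) explicit. A strictly feasible auxiliary problem approximates one number that encodes $S^*$. Cones of constant parameter then recover that number exactly and turn it into a coefficient.

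### 5.1. Coefficients supplied by linear equations

Put $g^+=1/g$ for $g\neq0$, and $0^+=0$. Call a function of $a$ *admissible* if it is built from the coordinates of $a$ and real constants by sums, products and $g\mapsto g^+$. Admissible functions are semialgebraic.

Since $gg^+$ is the indicator of $g\ne0$, anything computed by a bounded number of field operations and zero tests is admissible. This covers Gaussian elimination, Euclid's algorithm, the rank of a matrix, and the orthogonal projector $\Pi$ onto $L^\perp$.

Part 3 of the next lemma is a parametric form of the rational univariate representation [2].

**Lemma 5.1.**

1. *For admissible $g$, the relation $z=g(a)x$ is the projection of a linear system whose coefficients are affine in $a$.*
2. *Every real-valued semialgebraic function of $a$ is bounded above by an admissible one.*
3. *Let $\Phi$ be a semialgebraic map with values in $\mathbb R^l$. There are an integer $D\ge2$, a linear form $h$, a squarefree polynomial $p$ and a vector of polynomials $R$ with the following properties. Their coefficients are admissible, the degrees are at most $D$, and for every $a$ the number $\alpha=h(\Phi(a))$ satisfies $p(\alpha)=0$ and $R(\alpha)=\Phi(a)$.*

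*Proof.* 1. Sums and products need only intermediate variables. The relation $z=g^+x$ holds exactly when $g^2z=gx$ and $z=gw$ for some $w$.

2. Describe the graph of the function $\varphi$ by sign conditions on finitely many polynomials in $(a,\zeta)$. For fixed $a$, one of them vanishes at $\zeta=\varphi(a)$ without vanishing identically in $\zeta$. Otherwise the fibre of the graph would contain an interval.

Multiply the polynomials that do not vanish identically in $\zeta$, and take the monic squarefree part. The result has admissible coefficients $c_i$ and has $\varphi(a)$ as a root. Cauchy's bound gives $|\varphi|\le2+\sum c_i^2$.

3. Let $q_i$ be the polynomial just constructed for $\Phi_i$. The algebra

$$\mathcal A=\mathbb R[\zeta_1,\dots,\zeta_l]/(q_1(\zeta_1),\dots,q_l(\zeta_l))$$

has dimension at most some $D\ge2$ that is independent of $a$. It has exactly $\dim\mathcal A$ complex points.

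One of the forms $\sum_ij^{i-1}\zeta_i$, with $1\le j\le lD^2$, separates these points, since each pair excludes fewer than $l$ values of $j$. A form separates the points exactly when its powers span $\mathcal A$, which is a rank test. Let $h$ be the first such form and let $p$ be its minimal polynomial in $\mathcal A$. Then $p$ is squarefree.

Solve for polynomials $R_i$ with $\zeta_i=R_i(h)$ in $\mathcal A$. All these computations are admissible, and evaluation at the point $\Phi(a)$ proves the claim. ∎

### 5.2. The Siegel cone as a multiplier

**Lemma 5.2.** *Suppose that some constraints force two variables $(\xi,\eta)$ to the values $(\xi_0,\xi_0^2)$. After adding one cone of parameter $3$, any finite number of admissible functions of $(a,\xi_0)$ can be used as coefficients in further constraints.*

*Proof.* Apply part 1 of Lemma 5.1 with $\xi_0$ as an extra coordinate. It then suffices to impose finitely many relations $z_i'=\xi_0z_i$, say for $1\le i\le p$. Let $U$ have rows $(z_i,z_i')$, and require

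$$\left(\begin{pmatrix}1&\xi\\\xi&\eta\end{pmatrix},U,t\right)\in\mathcal C_{2,p}$$

with a new variable $t$. A suitable $t$ exists exactly when every row of $U$ is a multiple of $(1,\xi_0)$. ∎

### 5.3. From an approximate root to an exact one

With the trace pairing of block matrices, $\mathcal C_{2,D}^*$ consists of the triples $(X,V,t)$ such that

$$\begin{pmatrix}X&V^T\\V&W\end{pmatrix}\succeq0\quad\text{for some }W\in\mathbb S^D\text{ with }\operatorname{Tr}W=t.\tag{7}$$

Let $D\ge2$, and let $p$ be a squarefree real polynomial of degree at most $D$. Put $v=(1,\zeta)^T$ and $w=(\zeta,\dots,\zeta^D)^T$, and define the polynomials

$$\phi(\zeta)=(vv^T,\ wv^T,\ w^Tw),\qquad\psi_\xi(\zeta)=p'(\xi)\Big(2\,\frac{p(\zeta)-p(\xi)}{\zeta-\xi}-p'(\xi)\Big).$$

Consider the following constraints on a linear functional $\mu$ on $\mathbb R[\zeta]/(p)$, applied entrywise:

$$\mu(1)=1,\qquad\mu(\phi)\in\mathcal C_{2,D}^*,\qquad\mu(\psi_\xi\phi)\in\mathcal C_{2,D}^*.\tag{8}$$

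**Lemma 5.3.** *Let $\alpha$ be a real root of $p$. For all $\xi$ close enough to $\alpha$, evaluation at $\alpha$ is the unique solution of (8).*

*Proof.* Let $\kappa=p'(\alpha)^2>0$. The polynomial $\psi_\alpha$ equals $\kappa$ at $\alpha$ and $-\kappa$ at all other complex roots of $p$. In particular $\psi_\xi(\alpha)>0$ for $\xi$ near $\alpha$, so evaluation at $\alpha$ is feasible.

Put $u=\zeta-\alpha$, $\bar w=w(\zeta)-w(\alpha)$ and $q=u^2+\bar w^T\bar w$. Let $\nu$ be any functional with $\nu(\phi)\in\mathcal C_{2,D}^*$. Apply to (7) the congruence that replaces $(1,\zeta,w)$ by $(1,u,\bar w)$. The new lower right block has trace $\nu(\bar w^T\bar w)$. The diagonal entries and the $2\times2$ principal minors then give

$$\nu(q)\ge0,\qquad\|\nu(u\bar w)\|\le\tfrac12\nu(q),\qquad\|\nu(\bar w)\|^2\le\nu(1)\nu(q).\tag{9}$$

The entries of $u\bar w$ span the polynomials $u^2f$ with $\deg f<D$. Since $u$ is invertible modulo $p/u$, these entries span all classes modulo $p$ that vanish at $\alpha$.

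The class of $(\kappa+\psi_\xi)q$ vanishes at $\alpha$ and depends continuously on $\xi$. It is zero for $\xi=\alpha$, because it then vanishes at every root of $p$. Therefore

$$(\kappa+\psi_\xi)q\equiv g_\xi^Tu\bar w\pmod p,\qquad\text{where }g_\xi\to0\text{ as }\xi\to\alpha.$$

Let $\mu$ satisfy (8). Applying (9) to $\mu$ and to $\mu(\psi_\xi\,\cdot)$ gives

$$\kappa\mu(q)\le\kappa\mu(q)+\mu(\psi_\xi q)=g_\xi^T\mu(u\bar w)\le\tfrac12\|g_\xi\|\,\mu(q).$$

Once $\|g_\xi\|<2\kappa$, this forces $\mu(q)=0$, and then $\mu(\bar w)=0$ by (9). Thus $\mu(\zeta^j)=\alpha^j$ for $0\le j\le D$. ∎

### 5.4. The complexity of the new dual

**Theorem 5.4.** *For all $n,m\ge1$ there is an explicit dual over a homogeneous cone with complexity parameter $3n+22$ that is gap-free and rank-revealing on all feasible real data. Its coefficients are affine in $a$.*

*Proof. The target.* Let $S^*(a)$ minimize

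$$\Psi(S)=\|S\|^2-2\operatorname{Tr}S^{1/2}$$

over $L\cap\mathbb S^n_+$. The function is strictly convex and coercive, so $S^*$ is well defined. It is semialgebraic in $a$.

The matrix $S^*$ has maximum rank. Otherwise some $S'\in L\cap\mathbb S^n_+$ would satisfy $\operatorname{rank}(S^*+S')>\operatorname{rank}S^*$. For $0<t\le1$, the matrix $S^*+tS'$ dominates both $S^*$ and $t(S^*+S')$. By monotonicity of eigenvalues, the trace of its square root exceeds $\operatorname{Tr}(S^*)^{1/2}$ by at least a positive constant times $\sqrt t$. The squared norm changes by only $O(t)$, which contradicts minimality.

Apply part 3 of Lemma 5.1 to $S^*$. This gives $h$, $p$, $R$ and $\alpha=h(S^*)$.

*The approximation.* The idea of reaching the relative interior along a path of regular problems also appears in [16]. For $T\ge1$, consider

$$\begin{aligned}\min\ \ &\rho+\eta/T-2\operatorname{Tr}V\\&(S,V,1)\in\mathcal C_{n,n},\qquad\rho\ge\|S\|^2+\|T\,\Pi S\|^2,\\&\xi=h(S),\qquad\begin{pmatrix}1&\xi\\\xi&\eta\end{pmatrix}\succeq0.\end{aligned}\tag{10}$$

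This is a strictly feasible problem over the product of $\mathcal C_{n,n}$, a Lorentz cone and $\mathbb S^2_+$. The product has parameter $n+5$.

We have $\max\{\operatorname{Tr}V:V^TV\preceq S\}=\operatorname{Tr}S^{1/2}$. So (10) has optimal solutions. In each of them, $S$ is the unique minimizer $S_T$ of

$$\Psi(S)+T^2\|\Pi S\|^2+h(S)^2/T$$

over $\mathbb S^n_+$, and $(\xi,\eta)=(\xi_T,\xi_T^2)$ with $\xi_T=h(S_T)$.

Comparison with $S^*$ gives $\Psi(S_T)+T^2\|\Pi S_T\|^2\le\Psi(S^*)+\alpha^2/T$. Hence $S_T$ is bounded, and every limit point as $T\to\infty$ minimizes $\Psi$ on $L\cap\mathbb S^n_+$. It follows that $\xi_T\to\alpha$.

Call $T$ *good for $a$* if evaluation at $\alpha$ is the unique solution of (8) with $\xi=\xi_T$. This is a semialgebraic condition on $(a,T)$. By Lemma 5.3, for each $a$ all large $T$ are good. The infimum of the $T_0\ge1$ beyond which every $T$ is good is thus a finite semialgebraic function of $a$. By part 2 of Lemma 5.1, there is an admissible $T(a)$ that is good for every $a$.

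*The dual.* Impose the following constraints, realizing admissible coefficients by part 1 of Lemma 5.1.

| Constraints | Parameter |
|---|---|
| Feasibility in (10) with $T=T(a)$, feasibility in its conic dual, and equality of the two objectives | $2(n+5)$ |
| Lemma 5.2 for $(\xi,\eta)$ | $3$ |
| System (8) with $\xi=\xi_T$ | $6$ |
| Lemma 5.2 for $(\mu(\zeta),\mu(\zeta^2))$ | $3$ |
| The constraints of (SDP$_{\rm reg}$) with $S^*=R(\alpha)$, and $z_1=\operatorname{rank}R(\alpha)$ | $n$ |

By strong duality for (10), the first row is feasible and forces $(\xi,\eta)=(\xi_T,\xi_T^2)$.

In the third row, $\mu(f)$ is represented as the inner product of a variable in $\mathbb R^D$ with the coefficient vector of $f\bmod p$. The coefficients of (8) are then admissible functions of $(a,\xi_T)$, so the second row makes them available. Since $T(a)$ is good, the third row is feasible and forces $(\mu(\zeta),\mu(\zeta^2))=(\alpha,\alpha^2)$.

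The fourth row therefore supplies the coefficients of the last. With objective $C\bullet X$, the whole problem projects onto (SDP$_{\rm reg}$) and has $z_1=\dim\mathcal U$. The vector $b$ occurs only in the equations $A_i\bullet X=b_i$. All the cones are homogeneous, and their parameters add up to $3n+22$. ∎

## 6. Conclusions

For $n\ge3$ and $m\ge n(n+1)/2$, we determined the lowest complexity parameter of an explicit gap-free dual over a homogeneous cone up to an additive constant in two cases. It is $2n+O(1)$ for singularity degree at most one, where the formulation of Pólik and Terlaky is within 3 of optimal. It is $3n+O(1)$ for rank-revealing duals on all feasible data.

For arbitrary singularity degree without the rank requirement, the value lies between $2n-2$ and $3n+22$, and the leading constant remains open. So does the constant between $\sqrt5$ and $3$ for semidefinite duals at singularity degree one. The dual of Theorem 5.4 moves much of the work into a very large system of linear equations. We do not know whether a linear parameter and polynomial dimension can be achieved together for all real data.

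## References

[1] Andradas, C., Bröcker, L., Ruiz, J. M., 1996. Constructible Sets in Real Geometry. Springer.

[2] Basu, S., Pollack, R., Roy, M.-F., 2006. Algorithms in Real Algebraic Geometry, 2nd Edition. Springer.

[3] Borwein, J., Wolkowicz, H., 1981. Regularizing the abstract convex program. Journal of Mathematical Analysis and Applications 83, 495–530.

[4] Engler, A. J., Prestel, A., 2005. Valued Fields. Springer.

[5] Fawzi, H., Gouveia, J., Parrilo, P. A., Saunderson, J., Thomas, R. R., 2020. Lifting for simplicity: concise descriptions of convex sets. arXiv:2002.09788.

[6] Güler, O., Tunçel, L., 1998. Characterization of the barrier parameter of homogeneous convex cones. Math. Programming 81, 55–76.

[7] Hu, H., 2026. An exact dual for second-order cone programming using only Lorentz-cone constraints. arXiv:2609.06757.

[8] Klep, I., Schweighofer, M., 2013. An exact duality theory for semidefinite programming based on sums of squares. Mathematics of Operations Research 38, 569–590.

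[9] Liu, M., Pataki, G., 2018. Exact duals and short certificates of infeasibility and weak infeasibility in conic linear programming. Math. Programming 167, 435–480.

[10] Nesterov, Y., Nemirovski, A., 1994. Interior-Point Polynomial Algorithms in Convex Programming. SIAM.

[11] Pataki, G., 2025. A combinatorial approach to Ramana's exact dual for semidefinite programming. arXiv:2510.07271.

[12] Pólik, I., Terlaky, T., 2009. On the computational complexity of gap-free duals for semidefinite optimization. Report 09T-016, Lehigh University.

[13] Ramana, M. V., 1997. An exact duality theory for semidefinite programming and its complexity implications. Math. Programming 77, 129–162.

[14] Ramana, M. V., Tunçel, L., Wolkowicz, H., 1997. Strong duality for semidefinite programming. SIAM Journal on Optimization 7 (3), 641–662.

[15] Scheiderer, C., 2016. Sums of squares of polynomials with rational coefficients. Journal of the European Mathematical Society 18, 1495–1513.

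[16] Sremac, S., Woerdeman, H., Wolkowicz, H., 2017. Complete facial reduction in one step for spectrahedra. arXiv:1710.07410.

[17] Vinberg, E. B., 1963. The theory of convex homogeneous cones. Transactions of the Moscow Mathematical Society 12, 340–403.
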